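# THE EXACT PARAMETER RANGE FOR SYSTEMS OF TWO COCOERCIVE VARIATIONAL INEQUALITIES WITH POINTWISE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the system $x=P_C(y-\mu_1B_1y)$, $y=P_C(x-\mu_2B_2x)$, where $B_1$ is $\alpha$-cocoercive and $B_2$ is $\beta$-cocoercive. Extragradient methods for it usually require $a=\mu_1/\alpha<2$ and $b=\mu_2/\beta<2$. We determine how far this requirement can be relaxed when $C=L^2(0,1;K)$, for every closed convex $K\subset\mathbb R^k$ with more than one point. The exact range is $ab+c(K)(a-2)(2-b)\le4$, where $c(K)\in[-1,1]$ is determined by the angles of $K$. For boxes and orthants the range is $ab\le4$. In this range, a Halpern iteration converges strongly for every solvable system, with residual $O(1/n)$. In its interior, Fong's implicit method also converges, under an asymptotic regularity assumption and suitable control conditions. Outside the range, no deterministic method based on evaluations of $B_1$ and $B_2$ converges, even weakly, for all uniquely solvable systems, and no bounded number of randomized evaluations ensures a small residual.

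**Keywords:** system of variational inequalities; cocoercive mapping; implicit extragradient method; Friedrichs angle; lower bound.

**2010 AMS Subject Classification:** 47H09, 47H10, 47J20.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is a closed convex set with more than one point, and $P_C$ is the metric projection. A mapping $B:C\to H$ is $\alpha$-cocoercive, or $\alpha$-inverse-strongly monotone, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$. A mapping $T:C\to C$ is asymptotically nonexpansive if $T^n$ is $(1+\theta_n)$-Lipschitzian with $0\le\theta_n\to0$.

Let $B_1$ be $\alpha$-cocoercive, let $B_2$ be $\beta$-cocoercive, and let $\mu_1,\mu_2>0$. Put
$$A_i=\mu_iB_i,\qquad a=\mu_1/\alpha,\qquad b=\mu_2/\beta .$$
Then $A_1$ is $\frac1a$-cocoercive and $A_2$ is $\frac1b$-cocoercive. We call any such pair an *$(a,b)$-system*. Its solutions are the pairs $(x^*,y^*)\in C\times C$ with
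$$\begin{cases}\langle A_1y^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle A_2x^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
These are the zeros of the residual
$$\operatorname{res}(x,y)=\|x-P_C(y-A_1y)\|+\|y-P_C(x-A_2x)\|,$$
and their first components are the fixed points of $G=P_C(I-A_1)P_C(I-A_2)$.

Ceng, Wang and Yao [1] studied (1.1) for $a,b<2$, where $G$ is nonexpansive. Cai, Shehu and Iyiola [2] gave an implicit viscosity method in the same range. Again for $a,b<2$, Fong [3] added nonexpansive mappings $T_1,\dots,T_N$ and considered
$$\begin{cases}z_n=G(s_nx_n+(1-s_n)z_n),\\ y_n=\beta_nx_n+(1-\beta_n)T_N^n\cdots T_1^nz_n,\\ x_{n+1}=P_C[\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)T^ny_n],\end{cases}\tag{1.2}$$
where $T_i^n=(1-\delta_n^i)I+\delta_n^iT_i$ and $T$ is asymptotically nonexpansive. The numbers $\mu_1,\mu_2$ are not step sizes that a user may decrease, because the solutions of (1.1) depend on them. Thus the condition $a,b<2$ restricts the problems that can be treated.

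The closest results that we know beyond this square are the composition theorems of Bartz, Dao and Phan [4, Proposition 2.5] and of Giselsson and Moursi [5]. They imply that a relaxation of $G$ is averaged when $a,b<4$ and $(4-a)(4-b)>4$. That argument uses only the firm nonexpansiveness of $P_C$, so it does not distinguish between constraint sets. In the other direction, general Lipschitzian fixed point problems are intractable, and in infinite dimensions they may have no approximate solutions; see [6, 7, 8].

Our aim is to locate the transition exactly for each pointwise constraint
$$C=L^2(0,1;K)=\{x\in L^2(0,1;\mathbb R^k):x(t)\in K\text{ a.e.}\},$$
where $K\subset\mathbb R^k$ always denotes a closed convex set with more than one point.

For $x\in K$, let $\mathcal N(x)$ be the normal cone and put $L(x)=\mathcal N(x)^\perp$. If $K$ is a polyhedron, these subspaces are the direction spaces of its faces. The cosine of the Friedrichs angle [9] between distinct subspaces is
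$$c(L,L')=\sup\{\langle u,v\rangle:u\in L,\ v\in L',\ u,v\perp L\cap L',\ \|u\|,\|v\|\le1\}.$$
We adopt the convention $c(L,L)=-1$ and define
$$c(K)=\sup_{x,y\in K}c(L(x),L(y)).$$
The exact range turns out to be
$$\boxed{\,ab+c(K)(a-2)(2-b)\le4.\,}\tag{1.3}$$
Some cases are shown below.

| $K$ | $c(K)$ | Condition (1.3) | Range of $a$ for $b=\frac12$ |
|---|---|---|---|
| affine set | $-1$ | $\frac1a+\frac1b\ge1$ | all $a$ |
| non-affine box, such as an orthant | $0$ | $ab\le4$ | $a\le8$ |
| equilateral triangle | $\frac12$ | $(a+2)(b+2)\le16$ | $a\le\frac{22}5$ |
| non-polyhedral set | $1$ | $a+b\le4$ | $a\le\frac72$ |

For comparison, at $b=\frac12$ the results of [1, 2, 3] require $a<2$, and the condition obtained above from [4, 5] requires $a<\frac{20}7$.

Theorem 3.1 shows that (1.3) is equivalent to a quadratic inequality for $P_K$. When (1.3) fails, Theorem 3.2 constructs systems on $L^2(0,1;K)$ without approximate solutions, and gives lower bounds for methods that evaluate $A_1$ and $A_2$. When (1.3) holds, Theorem 3.3 solves every solvable system. Theorem 3.4 extends (1.2) to the case of strict inequality in (1.3). Besides the usual viscosity conditions, it requires an upper bound on $s_n$, relaxation parameters bounded away from $0$ and $1$, and $\|T^{n+1}y_n-T^ny_n\|\to0$.

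## 2. Preliminaries

We first state the known results that will be used.

**Lemma 2.1.** (Kirszbraun–Valentine; see [10]) *A Lipschitzian mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

**Lemma 2.2.** [7] *Every noncompact closed convex subset $D$ of a Banach space has a Lipschitzian self-mapping $\Theta_0$ with $\inf_{\xi\in D}\|\xi-\Theta_0\xi\|>0$.*

**Lemma 2.3.** [10, 11, 12] *Let $W$ be a nonexpansive self-mapping of a nonempty closed convex subset of a Hilbert space. If the set is bounded, then $W$ has a fixed point. If $W$ has a fixed point $z^*$, then the sequence $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Wz_n$ converges strongly to a fixed point, and $\|z_n-Wz_n\|\le2\|z_0-z^*\|/(n+1)$.*

**Lemma 2.4.** [13, 14] *If $T:C\to C$ is asymptotically nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. Moreover, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

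**Lemma 2.5.** [15] *Let $d_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $d_{n+1}\le(1-t_n)d_n+t_ne_n$. Suppose that $\limsup e_{n_j}\le0$ for every subsequence with $\liminf(d_{n_j+1}-d_{n_j})\ge0$. Then $d_n\to0$.*

From now on, put $p=\frac a2-1$, $q=\frac b2-1$, and
$$E_a(y,g)=\langle g,y\rangle-\tfrac1a\|g\|^2=\tfrac a4\big(\|y\|^2-\|y-\tfrac2ag\|^2\big).\tag{2.1}$$
By (2.1), the pair $(A_1,A_2)$ is an $(a,b)$-system exactly when
$$S_1=I-\tfrac2aA_1,\qquad S_2=I-\tfrac2bA_2$$
are nonexpansive. The symbol $\Delta$ denotes the difference between the values of a quantity at two points under comparison. Let
$$\Gamma(C)=\{(x,y,g,h):x=P_C(y-g),\ y=P_C(x-h)\}.$$
We call $(a,b)$ *admissible for $C$* if any two points of $\Gamma(C)$ satisfy
$$E_a(\Delta y,\Delta g)+E_b(\Delta x,\Delta h)\le0.\tag{2.2}$$
This is a weighted form of cohypomonotonicity [16]. The idea of balancing that property against cocoercivity appears, for example, in [4].

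Admissibility is preserved under limits in $(0,\infty)^2$, under interchanging $a$ and $b$, and under decreasing either of them. The sets $K$, $K^d$ and $L^2(0,1;K)$ have the same admissible pairs, because their projections act pointwise.

**Lemma 2.6.** *If $a+b\le4$, then $(a,b)$ is admissible for $C$. If $(a,b)$ is admissible for $C$, then $\frac1a+\frac1b\ge1$, and in particular $\min\{a,b\}\le2$.*

*Proof.* Put $d=\Delta x-\Delta y$. Adding the projection inequalities gives $\langle\Delta g,\Delta x\rangle+\langle\Delta h,\Delta y\rangle\le-\|d\|^2$. Hence the left side of (2.2) is at most
$$-\|d\|^2-\langle\Delta g,d\rangle-\tfrac1a\|\Delta g\|^2+\langle\Delta h,d\rangle-\tfrac1b\|\Delta h\|^2\le\big(\tfrac{a+b}4-1\big)\|d\|^2.$$
For the second assertion, note that $(x,y,y-x,x-y)\in\Gamma(C)$ for all $x,y\in C$. For two such points the left side of (2.2) equals $(1-\frac1a-\frac1b)\|d\|^2$. □

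**Lemma 2.7.** *Let $\min\{a,b\}\le2$. For all $v_1,v_2\in H$, the equations*
$$x=P_C(\tfrac a2v_1-py),\qquad y=P_C(\tfrac b2v_2-qx)\tag{2.3}$$
*have a unique solution $(x,y)=J(v_1,v_2)$, and $J$ is Lipschitzian. The pair $(a,b)$ is admissible if and only if $J$ satisfies*
$$a\|\Delta y\|^2+b\|\Delta x\|^2\le a\|\Delta v_1\|^2+b\|\Delta v_2\|^2.\tag{2.4}$$

*Proof.* We have $p,q>-1$ and $\min\{p,q\}\le0$, so $pq<1$. If $pq\ge0$, substituting the second equation into the first gives a contraction in $x$. If $pq<0$, then (2.3) is the variational inequality on $C\times C$ for the affine operator
$$(x,y)\mapsto\big(|q|(x+py-\tfrac a2v_1),\ |p|(y+qx-\tfrac b2v_2)\big).$$
This operator is strongly monotone, since $|q|p+|p|q=0$. In both cases there is a unique solution, and it is a Lipschitzian function of $(v_1,v_2)$.

Equations (2.3) say that
$$\big(x,\ y,\ \tfrac a2(y-v_1),\ \tfrac b2(x-v_2)\big)\in\Gamma(C).\tag{2.5}$$
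Every point of $\Gamma(C)$ has this form, and (2.1) turns (2.2) into (2.4). □

Equip $H\times H$ with the Hilbert norm $\|(x,y)\|_*^2=b\|x\|^2+a\|y\|^2$.

**Lemma 2.8.** *Let $(a,b)$ be admissible for $C$. Given an $(a,b)$-system, define $W(x,y)=J(S_1y,S_2x)$ on $C\times C$.*

(i) *$W$ is nonexpansive for $\|\cdot\|_*$, and there is $M=M(a,b)$ such that*
$$M^{-1}\operatorname{res}(\mathbf x)\le\|\mathbf x-W\mathbf x\|_*\le M\operatorname{res}(\mathbf x)\qquad\forall\mathbf x\in C\times C.$$

(ii) *If $S_1$ or $S_2$ is $\ell$-Lipschitzian with $\ell<1$, then $W^2$ is a contraction. The system has a unique solution $\mathbf x^*$, and $\|\mathbf x-\mathbf x^*\|_*\le M'\operatorname{res}(\mathbf x)$ with $M'=M'(a,b,\ell)$.*

*Proof.* (i) Nonexpansiveness follows from (2.4). Write $\mathbf x=(x,y)$, $W\mathbf x=(x',y')$ and
$$\hat{\mathbf x}=(\hat x,\hat y)=(P_C(y-A_1y),P_C(x-A_2x)).$$
Since $x'=P_C(y-A_1y+p(y-y'))$, we have $\|x'-\hat x\|\le|p|\|y-y'\|$. Likewise $\|y'-\hat y\|\le|q|\|x-x'\|$. This gives the left inequality. Next,
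$$\hat{\mathbf x}=J\big(S_1y+\tfrac{2p}a(\hat y-y),\ S_2x+\tfrac{2q}b(\hat x-x)\big).$$
By (2.4), $\|\hat{\mathbf x}-W\mathbf x\|_*\le\max\{\frac{2|p|}a,\frac{2|q|}b\}\|\hat{\mathbf x}-\mathbf x\|_*$, which gives the right inequality.

(ii) By symmetry, suppose that $S_2$ is $\ell$-Lipschitzian. Compare two orbits $\mathbf x$, $\mathbf x'=W\mathbf x$, $\mathbf x''=W^2\mathbf x$. Using (2.4) twice, we obtain
$$b(1-\ell^2)(\|\Delta x\|^2+\|\Delta x'\|^2)\le\|\Delta\mathbf x\|_*^2-\|\Delta\mathbf x''\|_*^2.$$
Also, (2.3) gives $\|\Delta y'\|\le\frac b2\|\Delta x\|+|q|\|\Delta x'\|$. Hence, for some $M_0=M_0(a,b,\ell)$,
$$\|\Delta\mathbf x''\|_*^2\le\|\Delta\mathbf x'\|_*^2\le M_0\big(\|\Delta\mathbf x\|_*^2-\|\Delta\mathbf x''\|_*^2\big).$$
So $W^2$ is a contraction with constant $\vartheta=(M_0/(1+M_0))^{1/2}$. Its fixed point $\mathbf x^*$ is the unique fixed point of $W$, and
$$(1-\vartheta)\|\mathbf x-\mathbf x^*\|_*\le\|\mathbf x-W^2\mathbf x\|_*\le2\|\mathbf x-W\mathbf x\|_*.$$
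Now apply (i). □

**Lemma 2.9.** *One has $c(K)=-1$ if $K$ is affine, $0\le c(K)<1$ if $K$ is any other polyhedron, and $c(K)=1$ if $K$ is not a polyhedron.*

*Proof.* If $K$ is affine, all the subspaces $L(x)$ coincide. Otherwise a relative interior point and a relative boundary point give different subspaces. A polyhedron gives only finitely many subspaces, and $c(L,L')<1$ in finite dimensions.

Let $K$ be non-polyhedral, and work in its affine hull. By [17, Theorem 18.8], $K$ is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique. There must be infinitely many such half-spaces, so two of them have distinct but arbitrarily close unit normals $u,u'$. The corresponding subspaces are $u^\perp$ and $u'^\perp$, and $c(u^\perp,u'^\perp)=|\langle u,u'\rangle|$. □

For a non-affine product of closed intervals, all $L(x)$ are coordinate subspaces, so $c(K)=0$. An equilateral triangle has $c(K)=\frac12$. A plane wedge with opening $\phi\in(0,\pi)$ has $c(K)=|\cos\phi|$, so every value in $[0,1)$ occurs.

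## 3. Main Results

We begin with the geometric meaning of (1.3).

**Theorem 3.1.** *Let $K\subset\mathbb R^k$ be closed and convex with more than one point. Then $(a,b)$ is admissible for $K$ if and only if (1.3) holds.*

*Proof.* Put $\Phi(c)=ab+c(a-2)(2-b)$ and $\omega=\frac1a+\frac1b-1$. The function $\Phi$ is affine, with
$$\Phi(1)=2(a+b)-4,\qquad\Phi(-1)=4-2ab\,\omega.$$
In view of Lemma 2.6, both statements of the theorem hold if $a,b<2$, and both fail if $a,b>2$. We may therefore assume $(a-2)(2-b)\ge0$. Then $\Phi$ is nondecreasing and Lemma 2.7 applies.

**Step 1.** For subspaces $L,L'$, not both zero, let
$$\mathcal Z(L,L')=\{(x,y,\,y-x-n_1,\,x-y-n_2):x\in L,\ n_1\perp L,\ y\in L',\ n_2\perp L'\}.$$
We show that $E_a(y,g)+E_b(x,h)\le0$ on $\mathcal Z(L,L')$ if and only if $\Phi(c(L,L'))\le4$.

On this space,
$$E_a(y,g)=\tfrac a4\|y\|^2-\tfrac1a\|x+py+n_1\|^2,\qquad E_b(x,h)=\tfrac b4\|x\|^2-\tfrac1b\|y+qx+n_2\|^2.$$
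Put $d=x-y$. For $n_1=n_2=0$ the sum is $-\omega\|d\|^2$. Maximizing over $n_1$ adds $\frac{p^2}a\operatorname{dist}(y,L)^2=\frac{p^2}a\operatorname{dist}(d,L)^2$, and similarly for $n_2$. With $\omega_1=p^2/a$ and $\omega_2=q^2/b$, the required inequality becomes
$$\omega_1\operatorname{dist}(d,L)^2+\omega_2\operatorname{dist}(d,L')^2\le\omega\|d\|^2\qquad\forall d\in L+L'.\tag{3.1}$$
Observe that
$$\omega-\omega_1=\frac{4-ab}{4b},\qquad\omega-\omega_2=\frac{4-ab}{4a}.\tag{3.2}$$

By the principal angle decomposition (see [18]), $L+L'$ is the orthogonal sum of $L\cap L'$, $L\cap L'^\perp$, $L^\perp\cap L'$, and planes that meet $L$ and $L'$ in two lines at an acute angle. Each summand is invariant under both orthogonal projections. So (3.1) can be tested on the nonzero summands separately.

On $L\cap L'$ it says $\omega\ge0$, that is, $\Phi(-1)\le4$. On either of the next two summands it says $ab\le4$ by (3.2), that is, $\Phi(0)\le4$.

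On a plane whose angle has cosine $c$, the left side of (3.1) is $\omega_1\langle d,u_1\rangle^2+\omega_2\langle d,u_2\rangle^2$, where $u_1,u_2$ are unit vectors with $\langle u_1,u_2\rangle=c$. This form has the same eigenvalues as the Gram matrix of $\sqrt{\omega_1}u_1$ and $\sqrt{\omega_2}u_2$. Hence (3.1) holds on the plane exactly when
$$\begin{pmatrix}\omega-\omega_1&-c\sqrt{\omega_1\omega_2}\\-c\sqrt{\omega_1\omega_2}&\omega-\omega_2\end{pmatrix}$$
is positive semidefinite. By (3.2), this means $4-ab\ge4c|pq|$, that is, $\Phi(c)\le4$.

The largest argument of $\Phi$ that occurs among the summands is $c(L,L')$. This proves Step 1.

**Step 2.** We show that admissibility implies (1.3).

Fix $\bar x,\bar y\in K$. Take $x\in L(\bar x)$, $n_1\in\mathcal N(\bar x)$, $y\in L(\bar y)$ and $n_2\in\mathcal N(\bar y)$. For $t>0$, put $w_1=\bar x+t(x+n_1)$ and $w_2=\bar y+t(y+n_2)$. The directional derivative of $P_K$ at a point of $K$ is the projection onto the tangent cone [19]. Therefore $P_Kw_1=\bar x+tx+o(t)$ and $P_Kw_2=\bar y+ty+o(t)$. The point $(P_Kw_1,P_Kw_2,P_Kw_2-w_1,P_Kw_1-w_2)$ of $\Gamma(K)$ thus equals
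$$(\bar x,\bar y,\bar y-\bar x,\bar x-\bar y)+t(x,y,y-x-n_1,x-y-n_2)+o(t).$$
Apply (2.2) to two such points, divide by $t^2$, and let $t\downarrow0$. Since $\mathcal N(\bar x)-\mathcal N(\bar x)=L(\bar x)^\perp$, and likewise at $\bar y$, we obtain $E_a+E_b\le0$ on all of $\mathcal Z(L(\bar x),L(\bar y))$.

Step 1 now gives $\Phi(c(L(\bar x),L(\bar y)))\le4$, unless both subspaces are zero. Omitting such pairs does not change $c(K)$, because $L(\bar x)\ne\{0\}$ at relative interior points. Taking the supremum gives (1.3).

**Step 3.** We show that (1.3) implies admissibility.

For non-polyhedral $K$, this follows from Lemmas 2.9 and 2.6. Let $K$ be a polyhedron. For a nonempty face $Q$, let $\mathcal N_Q$ be the normal cone at its relative interior points, and put $L_Q=\mathcal N_Q^\perp$. Then $Q-Q\subset L_Q$, and $\Gamma(K)$ is the union of the finitely many polyhedra
$$\{(x,y,y-x-n_1,x-y-n_2):x\in Q,\ n_1\in\mathcal N_Q,\ y\in Q',\ n_2\in\mathcal N_{Q'}\}.$$
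Differences within one of them lie in $\mathcal Z(L_Q,L_{Q'})$. They satisfy (2.2) by Step 1, or trivially if both subspaces are zero.

Map these polyhedra by $(x,y,g,h)\mapsto(y-\frac2ag,\,x-\frac2bh)$. By Lemma 2.7, their images are polyhedra that cover $\mathbb R^{2k}$, and $J$ satisfies (2.4) on each image. Any segment in $\mathbb R^{2k}$ can be cut into finitely many segments, each contained in one image. The triangle inequality for the weighted norms then gives (2.4) for its endpoints. □

We turn to the lower bound. A *method* knows $C$, $a$ and $b$ and may perform arbitrary computations. It learns about $A_1$ and $A_2$ only by evaluating them at adaptively chosen points of $C$. An *iterative method* produces points $x_1,x_2,\dots$ of $H$, each after finitely many evaluations. This includes implicit schemes whose inner equations are solved approximately in finitely many evaluations.

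**Theorem 3.2.** *Let $K$ be as in Theorem 3.1, let $C=L^2(0,1;K)$, and suppose that (1.3) fails. There exist $\varepsilon_0>0$ and a bounded set $\mathcal B\subset C\times C$ for which the following hold. Here $\mathcal U$ denotes the class of $(a,b)$-systems on $C$ that have exactly one solution, this solution lying in $\mathcal B$.*

(i) *Some $(a,b)$-system satisfies $\operatorname{res}\ge\varepsilon_0$ on all of $C\times C$.*

(ii) *Let $n\in\mathbb N$ and $\varepsilon>0$. For every randomized method that returns a point of $C\times C$ after at most $n$ evaluations, there is a system in $\mathcal U$ on which the output has residual at least $\varepsilon_0$ with probability at least $1-\varepsilon$.*

(iii) *For every deterministic iterative method, there is a system in $\mathcal U$, with solution $(x^*,y^*)$, on which the iterates do not converge weakly to $x^*$.*

*Proof.* By symmetry we may assume $a\ge b$, and then $a>2$. The argument for (iii) will apply to either component of the solution.

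A system with smaller parameters is also an $(a,b)$-system, so we may decrease $a$ and $b$ as long as the pair remains inadmissible. Replace $b$ by $\min\{b,2\}$. By Lemma 2.6, the pair $(a,b)$ is still inadmissible, while $(2,b)$ is admissible. Let $a_0$ be the largest number for which $(a_0,b)$ is admissible, and decrease $a$ so that
$$a_0<a<2a_0.\tag{3.3}$$

**Step 1.** We construct a $C^1$ curve $(x(t),y(t),g(t),h(t))$ in $\Gamma(C)$, defined near $t=0$, whose derivative at $0$ satisfies
$$E_a(\dot y,\dot g)>0\quad\text{and}\quad E_b(\dot x,\dot h)>0.\tag{3.4}$$

By Lemma 2.7, applied to $K$, inequality (2.4) fails for some $v^0,v^1\in\mathbb R^{2k}$. For $t\in\mathbb R$, let $\gamma(t)\in\Gamma(K)$ be the point (2.5) associated with $v^0+t(v^1-v^0)$. The curve $\gamma$ is Lipschitzian. By Jensen's inequality, its first two components satisfy
$$\int_0^1(a\|\dot y\|^2+b\|\dot x\|^2)\,dt>a\|v_1^1-v_1^0\|^2+b\|v_2^1-v_2^0\|^2.$$
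The curve $t\mapsto\gamma(\cdot+t)|_{(0,1)}$ lies in $\Gamma(C)$. It is of class $C^1$, because translation is continuous in $L^2$. Let $e_1$ and $e_2$ be the values of $E_a$ and $E_b$ on its derivative at $0$. The last display and (2.1) give $e_1+e_2>0$.

To make both values positive, we add an independent coordinate, in the spirit of the lossless S-procedure [20]. Let $\bar x$ be the midpoint of a segment in $K$ with unit direction $u$. Put $e_0=(e_1-e_2)/2$ and, for $R>0$, consider
$$x=\bar x+t(R+e_0/R)u,\qquad y=\bar x+tRu,\qquad g=y-x,\qquad h=x-y.$$
This curve lies in $\Gamma(K)$ for small $|t|$. On its derivative, $E_a=-e_0+O(R^{-2})$ and $E_b=e_0+O(R^{-2})$.

Compress the functions of the first curve onto $(0,\frac12)$, and use the second curve as constant functions on $(\frac12,1)$. For the resulting curve in $\Gamma(C)$, both values equal $(e_1+e_2)/4+O(R^{-2})$. A large $R$ gives (3.4).

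**Step 2.** We embed fixed point problems into $(a,b)$-systems.

Put $v_1(t)=y(t)-\frac2ag(t)$ and $v_2(t)=x(t)-\frac2bh(t)$. By (3.4) and (2.1), $\|\dot v_1(0)\|<\|\dot y(0)\|$ and $\|\dot v_2(0)\|<\|\dot x(0)\|$. Restrict the curve to a small interval and reparametrize it linearly by $[-1,1]$. Since it is $C^1$, we obtain $m_1,m_2>0$ and $\ell\in(0,1)$ with
$$\ell^{-1}\|\Delta v_1\|\le m_1|\Delta t|\le\|\Delta y\|,\qquad\|\Delta v_2\|\le m_2|\Delta t|\le\|\Delta x\|.\tag{3.5}$$

Let $D=\{\xi\in L^2(0,1):|\xi|\le1\text{ a.e.}\}$. For $\xi\in D$, put
$$X\xi=x\circ\xi,\qquad Y\xi=y\circ\xi,\qquad V_i\xi=v_i\circ\xi.$$
A measure-preserving isomorphism between $(0,1)^2$ and $(0,1)$ identifies $L^2(0,1;H)$ with $H=L^2(0,1;\mathbb R^k)$, and $L^2(0,1;C)$ with $C$. Thus $X,Y:D\to C$ and $V_1,V_2:D\to H$ are Lipschitzian. They satisfy (3.5) with $\|\Delta\xi\|$ in place of $|\Delta t|$, and
$$\big(X\xi,\ Y\xi,\ \tfrac a2(Y\xi-V_1\xi),\ \tfrac b2(X\xi-V_2\xi)\big)\in\Gamma(C).\tag{3.6}$$
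Extend $Y^{-1}$ and $X^{-1}$ by Lemma 2.1 and compose with $P_D$. This gives $\frac1{m_i}$-Lipschitzian mappings $\pi_i:H\to D$ with $\pi_1Y=\pi_2X=I$.

For any $\ell^{-1}$-Lipschitzian mapping $\Theta:D\to D$, define
$$A_1=\tfrac a2(I-V_1\Theta\pi_1),\qquad A_2=\tfrac b2(I-V_2\pi_2).\tag{3.7}$$
The mappings $V_1\Theta\pi_1$ and $V_2\pi_2$ are nonexpansive, so this is an $(a,b)$-system. By (3.6), every $\xi\in\operatorname{Fix}(\Theta)$ gives a solution $(X\xi,Y\xi)$.

Conversely, fix $(x,y)\in C\times C$ and put $\xi=\Theta\pi_1y$. Replace $A_1$ by the affine mapping $A_1^\xi u=\frac a2(u-V_1\xi)$. This does not change the residual at $(x,y)$. By (3.6), the new system has the solution $(X\xi,Y\xi)$. Moreover, $I-\frac2{a_0}A_1^\xi$ has Lipschitz constant $a/a_0-1$, which is less than $1$ by (3.3). Lemma 2.8(ii), applied with the admissible pair $(a_0,b)$, gives
$$\|x-X\xi\|+\|y-Y\xi\|\le M_1\operatorname{res}(x,y),$$
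where $M_1$ depends only on $a,a_0,b$. Applying $\pi_1$, we get
$$\|\pi_1y-\Theta\pi_1y\|\le\frac{M_1}{m_1}\operatorname{res}(x,y).\tag{3.8}$$
In particular, the solutions of (3.7) are exactly the pairs $(X\xi,Y\xi)$ with $\xi\in\operatorname{Fix}(\Theta)$. Set $\mathcal B=X(D)\times Y(D)$.

**Step 3.** We prove (i) and (ii).

The set $D$ contains the orthonormal Rademacher functions $w_1,w_2,\dots$, so it is not compact. Take $\Theta_0$ from Lemma 2.2. There is $t_0\in(0,1]$ such that, for every $2$-Lipschitzian $\varphi:D\to[0,1]$,
$$\Theta\xi=\xi+t_0\varphi(\xi)(\Theta_0\xi-\xi)$$
defines an $\ell^{-1}$-Lipschitzian self-mapping of $D$. The solutions of the resulting system correspond to the zeros of $\varphi$. By (3.8),
$$\operatorname{res}(x,y)\ge\varepsilon_1\varphi(\pi_1y),\tag{3.9}$$
where $\varepsilon_1>0$ does not depend on $\varphi$. The value $A_1y$ depends on $\varphi$ only through $\varphi(\pi_1y)$, and $A_2$ does not depend on $\varphi$. We say that an evaluation of $A_1$ at $y$ *probes* the point $\pi_1y$.

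We code functions $\varphi$ by trees of nested balls. A node of level $l\ge0$ is a sequence $\sigma=(\pm,j_1,\dots,j_l)$ with $j_i\in\mathbb N$. The two nodes of level $0$ are the roots. Fix $r_0\in(0,\frac14]$, to be specified in Step 4, and put $r_l=16^{-l}r_0$. Let $\xi_\pm$ be the constant functions $\pm1$. For $\sigma$ of level $l$, define
$$\xi_{\sigma j}=(1-\tfrac{r_l}4)\xi_\sigma+\tfrac{r_l}4w_j,\qquad U_\sigma=\{\xi\in D:\|\xi-\xi_\sigma\|<2r_l\},$$
$$\psi_\sigma(\xi)=2^{-l}\min\{r_l,(2r_l-\|\xi-\xi_\sigma\|)^+\}.$$
Distinct children of $\sigma$ have centers at distance $\sqrt2r_l/4>4r_{l+1}$. Each $U_{\sigma j}$ lies within distance $5r_l/8$ of $\xi_\sigma$. Hence the sets $U_\sigma$ of any one level are pairwise disjoint.

A *tree* is a set $\mathcal T$ of nodes that contains both roots and is closed under taking parents. Put
$$\varphi_{\mathcal T}=\sum_{l\ge0}2^{-l}r_l-\sum_{\sigma\in\mathcal T}\psi_\sigma.$$
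The sum over the nodes of level $l$ equals their pointwise supremum. It is therefore $2^{-l}$-Lipschitzian, with values in $[0,2^{-l}r_l]$. So $\varphi_{\mathcal T}$ is $2$-Lipschitzian, with values in $[0,1]$.

The function $\varphi_{\mathcal T}$ vanishes at $\xi$ exactly when, for each $l$, some node $\sigma\in\mathcal T$ of level $l$ satisfies $\|\xi-\xi_\sigma\|\le r_l$. By nesting, disjointness and completeness, its zeros correspond bijectively to the infinite branches of $\mathcal T$. Thus every tree with exactly one infinite branch gives a system in $\mathcal U$.

Let $\mathcal T_0$ consist of the two roots. Then $\varphi_{\mathcal T_0}\ge r_1/2$, and (3.9) gives (i) with $\varepsilon_0=\varepsilon_1r_1/2$.

For $j\ge1$, obtain $\mathcal T_j$ by adding to $\mathcal T_0$ one infinite branch through $(+,j)$. Then $\varphi_{\mathcal T_j}=\varphi_{\mathcal T_0}$ outside $U_{(+,j)}$. Run the method in (ii) on $\mathcal T_0$, and count the second component of its output as one more evaluation point. At most $n+1$ of the disjoint sets $U_{(+,j)}$ are probed. So one of these sets is probed with probability less than $\varepsilon$. Whenever it is not probed, the run on the corresponding $\mathcal T_j$ is identical, and (3.9) bounds the residual of the output below by $\varepsilon_0$. This proves (ii).

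**Step 4.** We prove (iii) by a resisting oracle in the sense of [21].

Let $Z\in\{X,Y\}$ give the component of the solution that is sought. By (3.5), $Z\xi_+\ne Z\xi_-$. Choose a continuous affine functional $\Lambda$ with $\Lambda(Z\xi_\pm)=\pm2$, and take $r_0$ so small that $\pm\Lambda Z>1$ on $U_\pm$.

Suppose that a deterministic iterative method converges weakly to this component for every system in $\mathcal U$. We run the method while growing a finite tree from $\mathcal T_0$, and answer each evaluation according to the current tree. To *extend* a node $\sigma$ means to add a new child $\sigma j$ such that $U_{\sigma j}$ contains no point probed so far. This is always possible and changes no earlier answer. Consequently, all answers agree with the union of the trees constructed.

The construction runs in phases $i=1,2,\dots$. Phase $i$ begins by extending the root of sign $(-1)^i$. After each evaluation or output of the method, we extend the node most recently added in this phase. The phase ends when the method outputs an iterate with $(-1)^i\Lambda(x_n)>1$.

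Every phase ends. Otherwise the union of the trees would have exactly one infinite branch, issuing from the root of sign $(-1)^i$. The iterates would then converge weakly to a point $Z\xi$ with $(-1)^i\Lambda(Z\xi)>1$, and this would end the phase.

Between consecutive phases, we extend the last node of one additional path, which starts at the root $+$. The final tree consists of this infinite path and one finite path for each phase. These paths meet only at the roots, so the tree has exactly one infinite branch and gives a system in $\mathcal U$. On that system, each of $\Lambda(x_n)>1$ and $\Lambda(x_n)<-1$ holds infinitely often. This contradiction completes the proof. □

The next theorem shows that the lower bound is exact. By Theorem 3.1, its hypothesis for $C=K$, $K^d$ or $L^2(0,1;K)$ is precisely (1.3).

**Theorem 3.3.** *Let $(a,b)$ be admissible for $C$, and consider an $(a,b)$-system on $C$. If $C$ is bounded, the system has a solution. If the system has a solution $\mathbf x^*$, then for any $\mathbf x_0\in C\times C$ the sequence*
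$$\mathbf x_{n+1}=\tfrac1{n+2}\mathbf x_0+\tfrac{n+1}{n+2}W\mathbf x_n$$
*converges strongly to a solution, and*
$$\operatorname{res}(\mathbf x_n)\le\frac{2M(a,b)\,\|\mathbf x_0-\mathbf x^*\|_*}{n+1}.$$
*Each step evaluates $A_1$ and $A_2$ once and solves (2.3), which involves neither operator.*

*Proof.* Combine Lemmas 2.8(i) and 2.3. □

Finally we return to (1.2), under the following conditions.

(a) $T:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, the mappings $T_1,\dots,T_N:C\to C$ are nonexpansive, and $\Omega=\operatorname{Fix}(G)\cap\operatorname{Fix}(T)\cap\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$.

(b) $f:C\to H$ is $\delta$-Lipschitzian, $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\rho<2\eta/\kappa^2$, $\nu\ge0$, and $\nu\delta<\tau:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$.

(c) $0<\alpha_n\le1-\gamma_n$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$.

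(d) All $\beta_n,\gamma_n,\delta_n^i$ lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$.

**Theorem 3.4.** *Consider an $(a,b)$-system on $C$ and assume (a)–(d). Suppose that $(a,b')$ is admissible for $C$ for some $b'>b$. For $C=K$, $K^d$ or $L^2(0,1;K)$, such a $b'$ exists whenever (1.3) is strict. Let*
$$0<s_n\le s^*:=\min\Big\{1,\ \frac{2(b'-b)}{4-4b+bb'}\Big\}.$$
*Then (1.2) is well defined for every $x_1\in C$. If $\|T^{n+1}y_n-T^ny_n\|\to0$, then $x_n$ converges strongly to the unique $x^*\in\Omega$ with $\langle(\rho F-\nu f)x^*,x-x^*\rangle\ge0$ for all $x\in\Omega$.*

*Proof.* Put
$$\chi=\frac1{b'}+\frac{(1-2/b')^2}{4(1/b-1/b')}=\frac{4-4b+bb'}{4(b'-b)}>0,$$
so that $\chi s^*\le\frac12$.

**Step 1.** For $u\in C$, write $z=Gu$ and $e=u-z$. We show that
$$\langle\Delta e,\Delta z\rangle\ge-\chi\|\Delta e\|^2.\tag{3.10}$$

With $v=P_C(u-A_2u)$, we have $(z,v,A_1v,A_2u-e)\in\Gamma(C)$. Put $h=\Delta(A_2u)$. Since $E_a(\Delta v,\Delta(A_1v))\ge0$, admissibility gives $E_{b'}(\Delta z,h-\Delta e)\le0$. Cocoercivity of $A_2$ gives $\langle h,\Delta z\rangle\ge\frac1b\|h\|^2-\langle h,\Delta e\rangle$. Therefore
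$$\langle\Delta e,\Delta z\rangle\ge\big(\tfrac1b-\tfrac1{b'}\big)\|h\|^2-\big(1-\tfrac2{b'}\big)\langle h,\Delta e\rangle-\tfrac1{b'}\|\Delta e\|^2.$$
Minimizing over $h$ yields (3.10).

**Step 2.** We show that for $x\in C$ and $0<s\le s^*$, the equation $z=G(sx+(1-s)z)$ has a unique solution $z=R_sx$.

The equation is equivalent to the system with operators $A_1$ and $\tilde A_2z=z-(I-A_2)(sx+(1-s)z)$. Since $I-A_2=\frac b2S_2-qI$, the mapping $\frac{b'}2I-\tilde A_2$ has Lipschitz constant at most
$$\big|\tfrac{b'}2-1-(1-s)q\big|+(1-s)\tfrac b2=\max\big\{\tfrac{b'}2-s,\ s+(1-s)b-\tfrac{b'}2\big\}.$$
This is less than $b'/2$ provided that $s+(1-s)b<b'$. That inequality is clear if $b\ge1$. If $b<1$, it follows from $s^*<(b'-b)/(1-b)$. So $I-\frac2{b'}\tilde A_2$ is a contraction, and Lemma 2.8(ii) applies with the pair $(a,b')$. It also provides a linearly convergent iteration for $R_sx$.

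**Step 3.** We show that $R_s$ is nonexpansive and that $I-G$ is demiclosed at zero.

For $z=R_sx$ and $u=sx+(1-s)z$, we have $e=s(x-z)$. By (3.10), $\langle\Delta x-\Delta z,\Delta z\rangle\ge-\frac12\|\Delta x-\Delta z\|^2$, which means $\|\Delta z\|\le\|\Delta x\|$. Hence $\operatorname{Fix}(G)=\operatorname{Fix}(R_s)$ is closed and convex.

Suppose that $u_j\rightharpoonup x$ and $u_j-Gu_j\to0$. Apply (3.10) to $u=sx+(1-s)R_sx$ and $u_j$, and let $j\to\infty$. We obtain
$$-s\|x-R_sx\|^2\ge-\chi s^2\|x-R_sx\|^2.$$
Since $\chi s\le\frac12$, it follows that $R_sx=x$, and so $Gx=x$.

**Step 4.** We show that $x_n\to x^*$. This step combines the estimates of [3] with Lemma 2.5.

The set $\Omega$ is closed and convex, and $I-\rho F$ is $(1-\tau)$-Lipschitzian. Thus $x^*$ exists as the unique fixed point of the contraction $P_\Omega(\nu f+I-\rho F)$. Put
$$\zeta=(\nu f-\rho F)x^*,\qquad\lambda=(\tau-\nu\delta)/2,\qquad d_n=\|x_n-x^*\|^2,$$
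and write the last line of (1.2) as $x_{n+1}=P_Cw_n$.

By Step 3, both $\|z_n-x^*\|$ and $\|y_n-x^*\|$ are at most $\|x_n-x^*\|$. The mapping $(1-\gamma_n)I-\alpha_n\rho F$ is $(1-\gamma_n-\alpha_n\tau)$-Lipschitzian. Hence, for large $n$,
$$\|w_n-x^*-\alpha_n\zeta\|\le(1-2\lambda\alpha_n+\theta_n)\|x_n-x^*\|\le(1-\lambda\alpha_n)\|x_n-x^*\|.$$
It follows that $\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,\|\zeta\|/\lambda\}$, so $\{x_n\}$ is bounded. From $d_{n+1}\le\langle w_n-x^*,x_{n+1}-x^*\rangle$ we also get, for large $n$,
$$d_{n+1}\le(1-\lambda\alpha_n)d_n+2\alpha_n\langle\zeta,x_{n+1}-x^*\rangle.\tag{3.11}$$

Put $z_n^0=z_n$ and $z_n^i=T_i^nz_n^{i-1}$, and note that $x_{n+1}=\gamma_nx_n+(1-\gamma_n)T^ny_n+O(\alpha_n)$. Apply the identity
$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2$$
to the convex combinations with weights $\delta_n^i$, $\beta_n$ and $\gamma_n$. By (d),
$$d_{n+1}\le d_n-\varepsilon^4\Big(\|x_n-T^ny_n\|^2+\|x_n-z_n^N\|^2+\sum_{i=1}^N\|z_n^{i-1}-T_iz_n^{i-1}\|^2\Big)+o(1).$$

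Consider a subsequence along which $\liminf(d_{n+1}-d_n)\ge0$. Along it, the bracket tends to zero. Therefore $z_n^i$, $y_n$, $T^ny_n$, $x_{n+1}$ and $u_n=s_nx_n+(1-s_n)z_n$ all differ from $x_n$ by $o(1)$. In particular, $u_n-Gu_n\to0$, $x_n-T_ix_n\to0$, and
$$\|y_n-Ty_n\|\le(2+\theta_1)\|y_n-T^ny_n\|+\|T^{n+1}y_n-T^ny_n\|\to0.$$
By Step 3 and Lemma 2.4, all weak cluster points of this subsequence lie in $\Omega$. Hence $\limsup\langle\zeta,x_{n+1}-x^*\rangle\le0$ along it. Lemma 2.5 and (3.11) give $d_n\to0$. □

**Remark 3.1.** For $a,b<2$ we may take $b'=2$. Then $s^*=1$, so Theorem 3.4 covers all values of $\mu_1,\mu_2,s_n$ allowed in [3].

Beyond that square, the explicit choice $s_n=1$ can fail. Take $C=H$, $A_1=3I$, $A_2=0$, $N=1$, $T=T_1=F=I$, $f=0$, $\rho=1$, $\alpha_n=\frac1{n+1}$ and $\beta_n=\gamma_n=\frac1{10}$. This is a $(3,\frac12)$-system, and $s_n=1$ gives $x_{n+1}=(-1.43+1.7\alpha_n)x_n$, which diverges for $x_1\ne0$. We do not claim that $s^*$ is optimal, or that (1.2) converges when equality holds in (1.3).

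**Remark 3.2.** The bounds on $\delta_n^i$ in (d) are not stated in [3], but some condition of this kind is needed there too. Take $C=H$, $A_1=A_2=0$, $N=1$, $T_1=0$, $T=F=I$, $\rho=\nu=1$, $f\equiv u\ne0$ and $\delta_n^1=2^{-n}$. Then $x_{n+1}=\alpha_nu+(1-\alpha_n)x_n+O(2^{-n})$. Hence $x_n\to u$, whereas $\Omega=\{0\}$.
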